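# Deep ReLU Programming by One Forward Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinz and van de Geer showed that their Deep ReLU Simplex algorithm, applied to a regular ReLU network with a vertex, reaches a local minimum or detects unboundedness in finitely many steps. The cost of a step is of the order of one network evaluation plus one simplex pivot. We give a short, self-contained proof. When an edge direction at a vertex is sent through the network without biases, every other critical neuron receives the input zero, so its activation is irrelevant. This shows in a single argument that adjacent affine regions share their critical neurons, axes and slopes. What remains is the termination argument of the non-degenerate simplex method.

## 1 Introduction

### 1.1 ReLU networks as triangular recursions

Let $f:\mathbb R^d\to\mathbb R$ be a feed-forward ReLU network with input dimension $d=n_0$ and hidden widths $n_1,\dots,n_L$. Number the hidden neurons $1,\dots,N$ layer by layer, and give the output the number $N+1$. The arguments of the neurons are determined by

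$$A_j(x)=b_j+\langle w_j,x\rangle+\sum_{k<j}w_{jk}\,\mathrm{ReLU}(A_k(x)),\qquad j=1,\dots,N+1, \tag{1}$$

and $f=A_{N+1}$. Here $\mathrm{ReLU}(t)=\max(t,0)$. The vector $w_j$ is zero outside the first layer, and $w_{jk}$ is zero unless $k$ lies in the layer just before $j$. We write $P=\sum_{l=1}^L n_ln_{l-1}$.

### 1.2 Minimization of ReLU networks

The function $f$ is piecewise affine and in general not convex. Fourer [2] extended the simplex method to convex separable piecewise affine functions, and Hinz and van de Geer [1] extended it to ReLU networks. Their main result [1, Sections 1.3 and 4.1] concerns regular networks that have a vertex. On such a network their DRLSimplex algorithm finds a local minimum, or detects that $f$ is unbounded below, after finitely many steps of cost $\mathcal O(P+d^2)$ each.

The difficulty is that $2^d$ affine regions meet at a regular vertex, and both the gradient and the bounding hyperplanes vary from region to region. One has to show that $2d$ directions nevertheless describe all of them.

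The closest other work is that of Griewank and Walther. Under their linear independence kink qualification (LIKQ), they obtained optimality conditions that can be checked in polynomial time [3] and a finitely convergent active signature method [4]. The conditions were rederived and extended in [5] and related to complementarity constraints in [6]. Yun, Sra and Jadbabaie [7] test local optimality in shallow network training along extreme rays shared by many cones. Masden [8] obtains the $2d$ edges at a vertex from the polyhedral complex of a generic, supertransversal network.

### 1.3 Idea of the proof

Freezing the activations replaces each $\mathrm{ReLU}(z_k)$ in (1) by $s_kz_k$ with $s_k\in\{0,1\}$. If $z_k=0$, the value of $s_k$ has no effect. This fact is known as a statement about the *values* of a network, see [1, Theorem 2] and [9, Lemma 2]. We apply it to the *derivatives along one edge*, and treat the output as one more neuron. This gives Theorem 2 below, which contains the two structure theorems [1, Theorems 14 and 18]. The optimality criterion [1, Proposition 20] is then an expansion in a basis.

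The main result is Theorem 6. It has the hypotheses and the cost bound of [1], and it also covers starting points on region boundaries and vanishing projected gradients. None of our proofs relies on a cited result.

### 1.4 Notation and structure

We write $\delta_{ik}$ for the Kronecker symbol. Arithmetic is exact, and cost means the number of arithmetic operations and comparisons.

Section 2 describes the network near a regular point. Section 3 presents two algorithmic primitives, from which Section 4 assembles the algorithm. Section 5 is a summary. Routine verifications are given in place, and the remaining proofs are in Appendix A.

## 2 Mathematical Analysis

The notions in this section are those of [1], written with a single neuron index.

### 2.1 Activation patterns and regions

Let $H(x)=(\operatorname{sign}A_k(x))_{k\le N}$. The set $C(x)$ of *critical indices* consists of the hidden neurons whose sign is not constant on any neighbourhood of $x$. The point $x$ is a *vertex* if there is no $a\ne0$ with $H(x+\tau a)=H(x)$ for all small $|\tau|$.

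An *activation pattern* $s\in\{0,1\}^N$ is *compatible* with $x$ if $(2s_k-1)A_k(x)\ge0$ for all $k\le N$. Thus $s_k$ is prescribed where $A_k(x)\ne0$ and free where $A_k(x)=0$. For every pattern $s$ and every $c\in\mathbb R^{N+1}$, the triangular system

$$z_j=c_j+\sum_{k<j}w_{jk}\,s_kz_k,\qquad j=1,\dots,N+1, \tag{2}$$

has exactly one solution. We use it in two ways.

- For $c_j=b_j+\langle w_j,x\rangle$ we call the solution $\tilde A_{s,j}(x)$. It is affine in $x$, and we denote its gradient by $v_{s,j}$.
- For $c_j=\langle w_j,a\rangle$ the solution is $\langle v_{s,j},a\rangle$, as differentiation of the first case shows.

Put $\nabla_s=v_{s,N+1}$, and define the *oriented normals* $u_{s,k}=(2s_k-1)v_{s,k}$ for $k\le N$. The *region* and the *subjective critical indices* of $s$ are

$$R_s=\{y:(2s_k-1)\tilde A_{s,k}(y)\ge0\text{ for all }k\le N\},$$

$$\tilde C_s(x)=\{k\le N:\tilde A_{s,k}(x)=0,\ v_{s,k}\ne0\}.$$

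Equivalently, $k\in\tilde C_s(x)$ means that the sign of $\tilde A_{s,k}$ is not locally constant at $x$.

**Lemma 1.**

(a) *A pattern $s$ is compatible with $x$ if and only if $x\in R_s$. In that case $A_j(x)=\tilde A_{s,j}(x)$ for all $j\le N+1$.*

(b) *The regions that contain $x$ cover a neighbourhood of $x$.*

(c) *Let $x\in R_s$. Then $x+\tau a\in R_s$ for all small $\tau>0$ if and only if $\langle u_{s,k},a\rangle\ge0$ for all $k\in\tilde C_s(x)$.*

(d) *A point $x\in R_s$ is a vertex if and only if the normals $u_{s,k}$, $k\in\tilde C_s(x)$, span $\mathbb R^d$.*

*Proof.* (a) If $(2s_k-1)z_k\ge0$ for all $k\le N$, then $\mathrm{ReLU}(z_k)=s_kz_k$. Such a vector $z$ solves (1) if and only if it solves (2) with $c_j=b_j+\langle w_j,x\rangle$. Apply this to $z=A(x)$ and to $z=\tilde A_s(x)$.

(b) The regions are finitely many closed sets, and they cover $\mathbb R^d$ by (a).

(c) Each inequality with $k\notin\tilde C_s(x)$ is either strict at $x$ or identically $0\ge0$.

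(d) If $H(x+\tau a)=H(x)$ for small $|\tau|$, these points lie in $R_s$. By (c), applied to $\pm a$, the vector $a$ is orthogonal to the listed normals. Conversely, if $a$ is orthogonal to them, then $x+\tau a\in R_s$ for small $|\tau|$, and each $\tilde A_{s,k}$ is either non-zero at $x$ or zero along the whole line. By (a), $H(x+\tau a)=H(x)$ for small $|\tau|$. ∎

### 2.2 Regularity and shared axes

A point $x$ is *regular* if, for each compatible $s$, the normals $u_{s,k}$ with $k\in\tilde C_s(x)$ are linearly independent. The network is *regular* if every point is.

Let $x$ be regular, $s$ compatible and $i\in\tilde C_s(x)$. An *$i$-axis* of $s$ is a vector $a$ with

$$\langle u_{s,k},a\rangle=\delta_{ik}\qquad\text{for all }k\in\tilde C_s(x).$$

It exists by linear independence. At a vertex it is unique, by Lemma 1(d).

**Theorem 2.** *Let $x$ be a regular point and let $s,t$ be compatible with $x$. Then*

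$$\tilde C_s(x)=\tilde C_t(x)=C(x).$$

*If $i\in C(x)$ and $s_i=t_i$, then every $i$-axis $a$ of $s$ is an $i$-axis of $t$, and $\langle\nabla_s,a\rangle=\langle\nabla_t,a\rangle$.*

**Example 3.** The network of [1, Example 19] has $A_1=x_1$, $A_2=x_2$, $A_3=\mathrm{ReLU}(A_1)-\mathrm{ReLU}(A_2)-1$ and $f=\mathrm{ReLU}(A_3)$. At $x=(1,0)$, neurons 2 and 3 are critical. Take $s=(1,s_2,1)$. Both $v_{s,3}$ and $\nabla_s$ equal $(1,-s_2)$, so they depend on $s_2$. However, the direction $a=(1,0)$ produces $z=(1,0,1,1)$ in (2) for either value of $s_2$, because $z_2=0$. Hence $a$ is the 3-axis of both patterns, with slope $1$ in both.

### 2.3 Local minima

Let $x$ be a regular vertex, so that $|C(x)|=d$. For $i\in C(x)$ and $r\in\{0,1\}$, choose a compatible $s$ with $s_i=r$. Let $a_{i,r}$ be its $i$-axis, and call $\lambda_{i,r}=\langle\nabla_s,a_{i,r}\rangle$ the *slope* of this axis. By Theorem 2, neither depends on the choice of $s$.

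**Proposition 4.** *Let $x$ be a regular vertex. For every compatible $t$ and every $y\in R_t$,*

$$f(y)-f(x)=\sum_{i\in C(x)}\lambda_{i,t_i}\,|A_i(y)|. \tag{3}$$

*The point $x$ is a local minimum of $f$ if and only if all $2d$ slopes $\lambda_{i,r}$ are non-negative.*

### 2.4 Random networks

The next statement is [1, Theorem 15]. The algorithm does not depend on it, but it shows that regularity is a mild hypothesis.

**Theorem 5.** *Suppose that, conditionally on the weights, the biases $b_1,\dots,b_N$ are independent and have no atoms. Then $f$ is almost surely regular.*

## 3 Algorithmic Primitives

From now on $f$ is regular. A *state* consists of a point $x$, a pattern $s$, an ordered list $C$ of distinct hidden neurons, and vectors $a_j$ for $j\in C$. We call it *valid* if

$$x\in R_s,\qquad C\subseteq\tilde C_s(x),\qquad \langle u_{s,k},a_j\rangle=\delta_{jk}\quad(j,k\in C). \tag{4}$$

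The last condition makes the normals indexed by $C$ independent. Hence, if $|C|=d$ in a valid state, then $C=\tilde C_s(x)$ by regularity, $x$ is a vertex by Lemma 1(d), and the $a_j$ are the axes of $s$.

One forward pass through (2) gives all $A_k(x)$, or all $\langle u_{s,k},p\rangle$ for a given $p$, at cost $\mathcal O(P)$. One backward pass gives any single vector $u_{s,k}$, or $\nabla_s$, at the same cost. Each of the two primitives below uses a bounded number of passes and $\mathcal O(d)$ operations on vectors in $\mathbb R^d$, so it costs $\mathcal O(P+d^2)$. They condense the routines of [1, Section 3].

### 3.1 Pivoting inside a region

The routine $\mathrm{Pivot}(p)$ takes a valid state and a direction $p$ orthogonal to $u_{s,j}$ for all $j\in C$. Say that neuron $k$ *blocks* $p$ if $\langle u_{s,k},p\rangle<0$. Note that

$$(2s_k-1)\tilde A_{s,k}(x+\tau p)=|A_k(x)|+\tau\langle u_{s,k},p\rangle. \tag{5}$$

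If no neuron blocks $p$, then the ray $\{x+\tau p:\tau\ge0\}$ lies in $R_s$, and the algorithm stops and returns this ray.

Otherwise choose a blocking $k$ that minimizes $\tau=|A_k(x)|/|\langle u_{s,k},p\rangle|$. Set

$$x\leftarrow x+\tau p,\qquad a_k\leftarrow\frac{p}{\langle u_{s,k},p\rangle},\qquad a_j\leftarrow a_j-\langle u_{s,k},a_j\rangle a_k\quad(j\in C),$$

and append $k$ to $C$. We call $k$ the *entering* neuron.

By (5), the new point lies in $R_s$, and the arguments of $k$ and of the old members of $C$ vanish there. The last condition in (4) follows by substitution. So the new state is valid, and $f$ has changed by $\tau\langle\nabla_s,p\rangle$.

### 3.2 Changing the region

The routine $\mathrm{Flip}(i)$ takes a valid state with $|C|=d$ and an index $i\in C$. It replaces $s$ by the pattern $t$ that differs from $s$ only at $i$. Since $A_i(x)=0$, this pattern is compatible with $x$. By Theorem 2, the list $C$ and all axes $a_j$ with $j\ne i$ remain correct.

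Write $u=u_{t,i}$. In the basis of axes of $t$, the $j$-th coordinate of $u$ is $\langle u_{t,j},u\rangle$. Solving this expansion for the $i$-axis gives the update

$$a_i\leftarrow\frac1{\|u\|^2}\Big(u-\sum_{j\in C\setminus\{i\}}\langle u_{t,j},u\rangle a_j\Big),$$

after which the state is valid again.

## 4 The Deep ReLU Simplex Algorithm

### 4.1 Description

**Initialization.** Given $x\in\mathbb R^d$, put $s_k=1$ if $A_k(x)>0$ and $s_k=0$ otherwise. Let $C$ be empty, $m=0$ and $\Pi=\mathrm{Id}_d$.

**Phase I (finding a vertex).** While $|C|<d$, perform the following step.

- Put $p=-\Pi\nabla_s$. If this is zero, let $p$ instead be a non-zero column of $\Pi$, with its sign chosen so that some neuron blocks it.
- Call $\mathrm{Pivot}(p)$, and let $k$ be the entering neuron.
- Put $q=\Pi u_{s,k}$ and $\Pi\leftarrow\Pi-qq^\intercal/\|q\|^2$.

**Phase II (iterating on vertices).** In each step, choose $i\in C$ that minimizes $\langle\nabla_s,a_i\rangle/\|a_i\|$, and carry out the first case that applies.

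- *Move.* If $\langle\nabla_s,a_i\rangle<0$, put $p=a_i$, delete $i$ from $C$ and call $\mathrm{Pivot}(p)$. Then call $\mathrm{Flip}(k)$ for the entering neuron $k$, and set $m=0$.
- *Scan.* If $m<d$, increase $m$ by one and apply $\mathrm{Flip}$ to the $m$-th entry of $C$.
- *Stop.* Return $x$.

This is the algorithm of [1, Section 4.1]. Where the pseudo-code and the text of that section differ, as in the sign used to select an axis, we follow the text. The original stores a pseudoinverse instead of $\Pi$ and the $a_j$. The iterates are the same, because Phase I uses only the projection, and (4) determines the $a_j$ once $|C|=d$.

The only addition is the rule for $\Pi\nabla_s=0$. Some such rule is needed: for $f=\mathrm{ReLU}$ started at $x=-1$, the gradient provides no direction in which to look for a vertex.

### 4.2 Correctness and complexity

**Theorem 6.** *Let $f$ be a regular network that has a vertex. From every starting point, the algorithm stops after finitely many steps, each of cost $\mathcal O(P+d^2)$. It returns either a vertex that is a local minimum of $f$, or a ray along which $f$ tends to $-\infty$. The value of $f$ never increases, and it decreases strictly with every move from one vertex to the next.*

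### 4.3 Discussion

#### 4.3.1 Relation to the original proof

In [1], the three conclusions of Theorem 2 have three separate proofs. Equality of the critical indices uses a collinearity lemma for products of weight matrices and a chain of single flips. Equality of the axes uses a comparison of sets of constant hyperplane pattern inside small balls. Equality of the slopes comes from a lemma on one-sided derivatives, on which a local expansion of $f$ is then built. Here all three are read off from equation (6) in Appendix A.1. The chain of flips, the comparison of sets and the one-sided derivatives are no longer needed.

#### 4.3.2 Relation to abs-normal optimization

The results of [3, 5] are more general in other directions, since they allow smooth nonlinearities and points that are not vertices. They rest on the Karush–Kuhn–Tucker conditions of smooth branch problems. Already the comparison of the active Jacobians of two branches is done by a factorization and a block inversion in [9, Lemma 4]. Our proof compares only the images of one vector, and these are equal. It therefore needs no multipliers, no duality theorem and no formula for the change of the Jacobian.

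LIKQ is also more restrictive than regularity, because it forbids a vanishing argument with a vanishing normal. To apply the LIKQ results to regular networks, one must first show that such neurons can be discarded, which is the first assertion of Theorem 2.

The last step of our proof of Theorem 6 uses two opposite patterns to certify a minimum. This is closely related to the reflection technique of [10].

## 5 Summary

At a regular point, the forward pass along the axis of one critical neuron does not depend on the activations of the others. This observation yields the stability of the critical indices, the update of a single axis when the region changes, and the optimality test with $2d$ slopes. Together with the usual ratio test, it proves finite termination and correctness of DRLSimplex at cost $\mathcal O(P+d^2)$ per step.

## Appendix A. Proofs

### A.1 Shared axes

*Proof of Theorem 2.* Let $i\in\tilde C_s(x)$, let $a$ be an $i$-axis of $s$, and put $z_j=\langle v_{s,j},a\rangle$ for $j\le N+1$. Then $z$ solves (2) with $c_j=\langle w_j,a\rangle$.

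Suppose $k\ne i$ and $s_k\ne t_k$. Then $A_k(x)=0$, so either $k\in\tilde C_s(x)$ or $v_{s,k}=0$. In both cases $z_k=0$. Hence

$$s_kz_k=t_kz_k\qquad\text{for all hidden neurons }k\ne i. \tag{6}$$

The first $i$ equations of (2) involve only activations with $k<i$, so $z$ also solves them for $t$. Thus $\langle v_{t,i},a\rangle=z_i=\pm1$, and $i\in\tilde C_t(x)$. By symmetry, $\tilde C_s(x)=\tilde C_t(x)$.

If $s_i=t_i$, then (6) holds for $k=i$ too. So $z$ solves all of (2) for $t$, that is, $\langle v_{t,j},a\rangle=z_j$ for every $j$. For critical $j$ this says that $a$ is an $i$-axis of $t$. For $j=N+1$ it says that the slopes agree.

It remains to identify the common set with $C(x)$. For $i$ and $a$ as above, Lemma 1(a) and (c) give $A_i(x+\tau a)=\pm\tau$ for small $\tau\ge0$, so $i\in C(x)$. If $k$ is outside the common set, then either $A_k(x)\ne0$, or $A_k$ vanishes on every region containing $x$. By continuity in the first case and Lemma 1(b) in the second, $k\notin C(x)$. ∎

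### A.2 Local minima

*Proof of Proposition 4.* In the basis of axes of $t$, the $i$-th coordinate of $y-x$ is $\langle u_{t,i},y-x\rangle=|A_i(y)|$. Since $f(y)-f(x)=\langle\nabla_t,y-x\rangle$, this gives (3).

If all slopes are non-negative, then (3) and Lemma 1(b) show that $x$ is a local minimum. Conversely, Lemma 1(a) and (c) give $f(x+\tau a_{i,r})=f(x)+\tau\lambda_{i,r}$ for small $\tau>0$, so no slope is negative at a local minimum. ∎

### A.3 Random networks

*Proof of Theorem 5.* As in [1], we isolate a last bias, but no induction is needed. Condition on the weights, which fixes all normals. For each pattern $s$ and each set $J$ for which $(v_{s,k})_{k\in J}$ is dependent, fix a non-trivial relation $\sum_{k\in J}\gamma_kv_{s,k}=0$. Let $j$ be the largest index with $\gamma_j\ne0$.

The affine function $\sum_{k\in J}\gamma_k\tilde A_{s,k}$ is constant. By (2), its value is $\gamma_jb_j$ plus a linear function of $b_1,\dots,b_{j-1}$, so it is almost surely non-zero. In that case the functions $\tilde A_{s,k}$, $k\in J$, have no common zero, and $J\ne\tilde C_s(x)$ for every $x$. There are only finitely many pairs $(s,J)$. ∎

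### A.4 The algorithm

*Proof of Theorem 6.* **Phase I.** The initial state is valid. Assume inductively that the state is valid and that $\Pi$ is the orthogonal projector onto $\{u_{s,j}:j\in C\}^\perp$. Since $|C|<d$, the matrix $\Pi$ has a non-zero column.

For every $p\ne0$, at least one of $\pm p$ is blocked. Otherwise $p$ would be orthogonal to all first-layer weight vectors, so $H$ would be constant on every line parallel to $p$, and $f$ would have no vertex.

The direction $p$ is therefore well defined. It satisfies $\Pi p=p$, so $\mathrm{Pivot}(p)$ applies and preserves validity. For the entering neuron we have $\langle q,p\rangle=\langle u_{s,k},p\rangle<0$. Hence $q\ne0$, and the Gram–Schmidt update of $\Pi$ is correct.

For either choice of $p$ we have $\langle\nabla_s,p\rangle=-\|\Pi\nabla_s\|^2$, so $f$ does not increase. A ray can be returned only if $\Pi\nabla_s\ne0$, and then $f\to-\infty$ along it. If no ray is returned, then $|C|=d$ after $d$ steps.

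**Phase II.** In a move, $p=a_i$ is orthogonal to the normals that remain in $C$. By Section 3, every step thus begins in a valid state with $|C|=d$, so that $x$ is a vertex and $C=\tilde C_s(x)$. Since $\langle\nabla_s,p\rangle<0$ in a move, $f\to-\infty$ along any returned ray.

By (4), no member of $\tilde C_s(x)$ blocks $a_i$. A blocking neuron $k$ has a non-zero normal, so it must have $A_k(x)\ne0$. Hence $\tau>0$, and each move strictly decreases $f$.

Each visited vertex is the unique solution of the equations $\tilde A_{s,k}=0$, $k\in C$, and there are finitely many pairs $(s,C)$. So there are finitely many moves. At most $d$ scans occur in a row, so the algorithm stops.

Suppose it returns $x$. It has then found only non-negative slopes at $x$ both for $m=0$ and for $m=d$. These two patterns differ at every member of $C$, so their slopes comprise all $2d$ numbers $\lambda_{i,r}$. By Proposition 4, $x$ is a local minimum.

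**Cost.** A step consists of at most two primitives, a bounded number of further passes, and $\mathcal O(d^2)$ operations to handle $\Pi$ or select an axis. It therefore costs $\mathcal O(P+d^2)$. ∎

## References

[1] P. Hinz and S. van de Geer, "Deep ReLU programming," arXiv:2011.14895, 2020.

[2] R. Fourer, "A simplex algorithm for piecewise-linear programming I: Derivation and proof," *Mathematical Programming*, vol. 33, 1985.

[3] A. Griewank and A. Walther, "First- and second-order optimality conditions for piecewise smooth objective functions," *Optimization Methods and Software*, vol. 31, 2016.

[4] A. Griewank and A. Walther, "Finite convergence of an active signature method to local minima of piecewise linear functions," *Optimization Methods and Software*, vol. 34, 2019.

[5] L. C. Hegerhorst-Schultchen and M. C. Steinbach, "On first and second order optimality conditions for abs-normal NLP," *Optimization*, vol. 69, 2020.

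[6] L. C. Hegerhorst-Schultchen, C. Kirches and M. C. Steinbach, "Relations between abs-normal NLPs and MPCCs. Part 1: Strong constraint qualifications," *Journal of Nonsmooth Analysis and Optimization*, vol. 2, 6672, 2021.

[7] C. Yun, S. Sra and A. Jadbabaie, "Efficiently testing local optimality and escaping saddles for ReLU networks," arXiv:1809.10858, 2018.

[8] M. Masden, "Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks," arXiv:2207.07696, 2022.

[9] L. Baumgärtner and F. Bethke, "Computation of generalized derivatives for abs-smooth functions by backward mode algorithmic differentiation and implications to deep learning," arXiv:2407.09639, 2024.

[10] A. Griewank and A. Walther, "Polyhedral DC decomposition and DCA optimization of piecewise linear functions," *Algorithms*, vol. 13, 166, 2020.
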